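\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\er}{\tilde{\mathbf{r}}}
\newcommand{\ew}{\tilde{\boldsymbol{\omega}}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Kr}{\mathbf{K}_r}
\newcommand{\Kw}{\mathbf{K}_\omega}
\newcommand{\V}{\mathcal{V}}

\title{A Short Proof of Global Attractivity for Carath\'eodory Solutions of Logarithmic Attitude Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Johnson and Beard that their logarithmic attitude controller on SO(3) is globally attractive. The proof rests on one observation: wrapping the rotation error at 180 degrees never increases the potential energy. It needs no invariance principle, no hybrid model, and no separate stability argument at 180 degrees. It also gives more than the original statement: for all symmetric positive definite gains, every Carath\'eodory solution of the rotational error dynamics converges to zero at a uniform exponential rate. Additionally, we verify that such solutions exist for all time from every initial state.
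\end{abstract}

\section{Introduction}

No continuous state feedback makes an attitude globally asymptotically stable~\cite{Bhat2000}. Feedback built from the logarithmic map of SO(3) escapes this obstruction because it is discontinuous where the rotation error is 180 degrees. Stability proofs for such controllers are of three kinds: some stay away from the discontinuity, some model it as a jump, and some study it as a separate case.

Proofs of the first kind bound the initial energy so that the error never reaches 180 degrees, as in the work of Bullo and Murray~\cite{Bullo1995}. Smooth Lyapunov theory then applies, but the conclusion is not global. More recently, Teng et al.~\cite{Teng2022} studied logarithmic feedback for first-order systems on Lie groups. For a proof in the second-order case they refer to the smooth theory of~\cite{Bullo1999}.

The second approach is taken by Yu and Ding~\cite{Yu2016}. They write the error dynamics as a hybrid system in exponential coordinates and prove global exponential stability for a controller closely related to the one considered here.

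The third approach is that of Johnson and Beard~\cite[Theorem~1]{Johnson2022}, who sought to avoid the hybrid model. For errors below 180 degrees they apply LaSalle's principle to the total energy. They then differentiate the 180-degree constraint twice and show, for gains of a special form, that the constraint set is not invariant. This leaves a step open: a trajectory with enough angular velocity reaches 180 degrees from below, and one that leaves this set may come back to it.

In this paper, we prove their theorem by a single argument that covers all of these trajectories. At each instant, the potential energy is touched from above by the potential energy of the unwrapped error. Its corners are therefore concave, and the usual smooth estimates survive as inequalities in the direction we need. We obtain global exponential stability of the rotational error dynamics, in the sense of Carath\'eodory solutions, for arbitrary symmetric positive definite gains.

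The ingredients are classical. Our energy function is the one in~\cite{Johnson2022}. Supplementing the energy with a cross term between gradient and velocity is standard for smooth potentials~\cite{Koditschek1989},~\cite{Bullo1999}, and obtaining exponential decay from an integral bound on the energy is standard in the multiplier method~\cite{Komornik1994}. Touching a distance function from above at its cut locus goes back to Calabi~\cite{Calabi1958}, and Rifford~\cite{Rifford2002} used the related notion of semiconcavity to handle Carath\'eodory solutions under discontinuous feedback. Our contribution is to combine these ideas for this controller. No result from these works is assumed.

\section{Preliminaries}

We follow the notation of~\cite{Johnson2022}. For $\bx \in \mathbb{R}^3$, let $\bx^\wedge$ be the matrix of the map $\mathbf{y} \mapsto \bx \times \mathbf{y}$, so that $(\bR\bx)^\wedge = \bR \bx^\wedge \bR^\top$ for $\bR \in \text{SO}(3)$. The matrix $\Exp(\bx) = \exp(\bx^\wedge)$ is the rotation by the angle $\|\bx\|$ about $\bx$. Let
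\begin{equation}
    S = \{ \bx : \|\bx\| < \pi \}, \qquad \bar{S} = \{ \bx : \|\bx\| \le \pi \}.
\end{equation}
Every rotation $\bR$ has a preimage $\Log(\bR) \in \bar{S}$ under $\Exp$. It is unique unless $\bR$ is a 180-degree rotation about a unit vector $\bu$, in which case we allow either of $\pm\pi\bu$. For $\|\bx\| < 2\pi$,
\begin{equation}
    \Log(\Exp(\bx)) = \mu \bx \quad \text{for some } \mu \in [-1,1].
    \label{eq:wrap}
\end{equation}
Indeed, $\mu$ is $1$, $\pm 1$, or $1 - 2\pi/\|\bx\|$ according to whether $\|\bx\|$ is less than, equal to, or greater than $\pi$.

The left Jacobian is $J_l(\bx) = \int_0^1 \Exp(\alpha\bx)\, d\alpha$. Its eigenvalues are $1$ and $\int_0^1 e^{\pm i \alpha \|\bx\|} d\alpha$, so it has a smooth inverse on $\|\bx\| < 2\pi$. Differentiating the matrix exponential along a curve gives
\begin{equation}
\begin{split}
    \frac{d}{dt}\Exp(\bx) &= \int_0^1 \Exp(\alpha\bx)\, \dot{\bx}^\wedge \Exp((1-\alpha)\bx)\, d\alpha \\
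    &= \left( J_l(\bx)\dot{\bx} \right)^\wedge \Exp(\bx).
\end{split}
\label{eq:dexp}
\end{equation}

We will use two textbook facts from real analysis~\cite{Royden}. A Lipschitz function is differentiable almost everywhere (a.e.) and is the integral of its derivative. A nonincreasing function $F$ on $[a,b]$ is differentiable a.e., has an integrable derivative, and satisfies
\begin{equation}
    F(b) - F(a) \le \int_a^b \dot{F}\, dt.
    \label{eq:monotone}
\end{equation}

\section{Rotational Error Dynamics}

The attitude $\bR_b^i$ and angular velocity $\bw_{b/i}^b$ of the vehicle obey
\begin{equation}
    \dot{\bR}_b^i = \bR_b^i {\bw_{b/i}^b}^\wedge, \qquad
    \bJ\dot{\bw}_{b/i}^b = -{\bw_{b/i}^b}^\wedge \bJ \bw_{b/i}^b + \boldsymbol{\tau}^b,
\end{equation}
where $\bJ$ is the inertia matrix and $\boldsymbol{\tau}^b$ is the torque. The desired attitude obeys $\dot{\bR}_d^i = \bR_d^i {\bw_{d/i}^d}^\wedge$, with $\bw_{d/i}^d$ locally absolutely continuous. Write $\bR = {\bR_b^i}^\top \bR_d^i$ and $\bw_{d/i}^b = \bR \bw_{d/i}^d$. The tracking errors are
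\begin{equation}
    \er = \Log(\bR), \qquad \ew = \bw_{d/i}^b - \bw_{b/i}^b.
\end{equation}
With $\bg(\bx) = J_l(\bx)^{-\top}\Kr\bx$, the control law of~\cite{Johnson2022} is
\begin{equation}
    \boldsymbol{\tau}^b = {\bw_{b/i}^b}^\wedge \bJ \bw_{b/i}^b + \bJ\dot{\bw}_{d/i}^b + \bg(\er) + \Kw\ew.
    \label{eq:tau}
\end{equation}
Throughout, $\bJ$, $\Kr$, and $\Kw$ are symmetric positive definite. Substitution gives the closed loop
\begin{subequations}
\label{eq:loop}
\begin{align}
    \dot{\bR} &= \ew^\wedge \bR, \label{eq:kin} \\
    \bJ\dot{\ew} &= -\bg(\er) - \Kw\ew. \label{eq:dyn}
\end{align}
\end{subequations}

By a \emph{solution} we mean a Carath\'eodory solution: a locally absolutely continuous pair $(\bR,\ew)$ on an interval $[0,T)$, $0 < T \le \infty$, that satisfies \eqref{eq:loop} a.e. The sign of $\er$ at 180 degrees may be chosen in any way, and we assume nothing about how often or for how long the error equals 180 degrees.

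By \eqref{eq:dexp}, Equation~\eqref{eq:kin} reads $\dot{\er} = J_l(\er)^{-1}\ew$ while $\er \in S$, which is the form used in~\cite{Johnson2022}. Conversely, any solution of that form in $\bar{S}$ satisfies \eqref{eq:kin}. Our definition also includes the trajectories on which $\er$ wraps from $\pi\bu$ to $-\pi\bu$.

\section{Stability on SO(3) Using Unwrapped Error}
\label{sec:main}

Along a solution, define the potential energy $P$ and the cross term $p$ by
\begin{equation}
    P = \tfrac{1}{2}\er^\top \Kr \er, \qquad p = \bg(\er)^\top \ew.
\end{equation}
While $\er \in S$, the chain rule gives $\dot{P} = p$ and $\dot{p} \le \bg(\er)^\top\dot{\ew} + c_0\|\ew\|^2$, where
\begin{equation}
    c_0 = \max_{\bx \in \bar{S}} \left\| D\bg(\bx)\, J_l(\bx)^{-1} \right\|.
\end{equation}
We first show that both relations can be integrated across 180 degrees.

\begin{lemma}
\label{lem:chain}
Along every solution and on every compact time interval $[a,b]$, the function $P$ is Lipschitz, $\dot{P} = p$ a.e., and
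\begin{equation}
    p(b) - p(a) \le \int_a^b \left( \bg(\er)^\top\dot{\ew} + c_0\|\ew\|^2 \right) dt.
    \label{eq:cross}
\end{equation}
\end{lemma}

\begin{proof}
All times below lie in $[a,b]$, where $\ew$ is bounded and hence, by \eqref{eq:dyn}, Lipschitz. For each time $s$, define the \emph{unwrapped error} $\bx_s(t)$ by
\begin{equation}
    \dot{\bx}_s = J_l(\bx_s)^{-1}\ew, \qquad \bx_s(s) = \er(s).
\end{equation}
Since $J_l^{-1}$ is bounded on the ball of radius $3\pi/2$, there is a $\delta > 0$, independent of $s$, such that $\bx_s(t)$ exists and stays in that ball for $|t-s| \le \delta$. There the function $P_s = \frac{1}{2}\bx_s^\top\Kr\bx_s$ has derivative $p_s = \bg(\bx_s)^\top\ew$, which is Lipschitz with a constant $L$ independent of $s$.

By \eqref{eq:dexp}, both $\Exp(\bx_s)$ and $\bR$ solve the linear equation \eqref{eq:kin}. They agree at time $s$, so they are equal, and \eqref{eq:wrap} gives
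\begin{equation}
    P \le P_s, \qquad P(s) = P_s(s), \qquad p(s) = p_s(s).
    \label{eq:touch}
\end{equation}
Therefore, whenever $|t-s| \le \delta$,
\begin{equation}
    P(t) - P(s) \le p(s)(t-s) + \tfrac{L}{2}(t-s)^2.
    \label{eq:parabola}
\end{equation}
The same holds with $s$ and $t$ exchanged. As $p$ is bounded, the two inequalities show that $P$ is Lipschitz. Their sum is $(p(t)-p(s))(t-s) \le L(t-s)^2$, so $p(t) - Lt$ is nonincreasing. By \eqref{eq:monotone}, $p$ is differentiable a.e.\ and $p(b) - p(a) \le \int_a^b \dot{p}\,dt$.

By \eqref{eq:touch}, $P_s - P$ has a minimum at $s$. The first derivative test gives $\dot{P}(s) = p(s)$ for a.e.\ $s$. At an interior time $s$ where $p$ and $\ew$ are differentiable, we then have
\begin{equation*}
\begin{split}
    0 &\le P_s(t) - P(t) = \int_s^t (p_s - p)\, dt' \\
    &= \tfrac{1}{2}\left( \dot{p}_s(s) - \dot{p}(s) \right)(t-s)^2 + o\left( (t-s)^2 \right).
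\end{split}
\end{equation*}
Thus $\dot{p}(s) \le \dot{p}_s(s)$. By the chain rule, $\dot{p}_s(s)$ is at most $\bg(\er)^\top\dot{\ew} + c_0\|\ew\|^2$ evaluated at $s$, which proves \eqref{eq:cross}.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\bJ$, $\Kr$, and $\Kw$ be symmetric positive definite. There are constants $C, \lambda > 0$, depending only on these matrices, such that under the control law \eqref{eq:tau} every Carath\'eodory solution, from any initial error in $\bar{S}\times\mathbb{R}^3$, satisfies
\begin{equation}
    \left\| (\er(t), \ew(t)) \right\| \le C e^{-\lambda t} \left\| (\er(0), \ew(0)) \right\|.
    \label{eq:ges}
\end{equation}
\end{theorem}

\begin{proof}
Let $\V = P + \frac{1}{2}\ew^\top\bJ\ew$. By Lemma~\ref{lem:chain} and \eqref{eq:dyn}, $\V$ is locally Lipschitz in time and, a.e.,
\begin{equation}
    \dot{\V} = p - \ew^\top\left( \bg + \Kw\ew \right) = -\ew^\top\Kw\ew,
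    \label{eq:vdot}
\end{equation}
where $\bg = \bg(\er)$. Hence $\V$ is nonincreasing. By \eqref{eq:dyn} and Young's inequality,
\begin{equation}
    \bg^\top\dot{\ew} \le -\tfrac{1}{2}\bg^\top\bJ^{-1}\bg + \tfrac{1}{2}\ew^\top\Kw\bJ^{-1}\Kw\ew.
\end{equation}
The matrix $J_l^{-\top}\Kr$ and its inverse are bounded on $\bar{S}$, so $\|\bg\|^2$ lies between two positive multiples of $P$. Also, every quadratic form in $\ew$ is at most a multiple of $\ew^\top\Kw\ew = -\dot{\V}$. We therefore have constants $c_1, c_2, c_3 > 0$, depending only on the three matrices, with
\begin{equation}
    |p| \le c_1\V, \qquad \bg^\top\dot{\ew} + c_0\|\ew\|^2 \le -c_2\V - c_3\dot{\V},
\end{equation}
the first at all times and the second a.e. Inserting these in \eqref{eq:cross} gives, for $a < b$,
\begin{equation}
\begin{split}
    c_2(b-a)\V(b) &\le c_2\int_a^b \V\, dt \\
    &\le p(a) - p(b) + c_3\left( \V(a) - \V(b) \right) \\
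    &\le (2c_1 + c_3)\V(a).
\end{split}
\end{equation}
Thus $\V$ is at least halved on every interval of length $2(2c_1+c_3)/c_2$. Since $\V$ is a positive definite quadratic form in $(\er,\ew)$, this proves \eqref{eq:ges}.
\end{proof}

Theorem~1 of~\cite{Johnson2022} asserts asymptotic stability on $S\times\mathbb{R}^3$ for all symmetric positive definite gains, and attractivity on $\bar{S}\times\mathbb{R}^3$ when in addition $\Kr = k_r\mathbf{I}$ and $\Kw = k_\omega\bJ$. Both assertions are contained in \eqref{eq:ges}, and the restriction on the gains turns out to be unnecessary. The only fact about the discontinuity that entered the proof is \eqref{eq:wrap}.

\section{Solutions at 180 Degrees}

The proof above does not depend on this section. Here we check that the notion of solution is the appropriate one.

\subsection{Existence}

Existence of solutions is taken for granted in~\cite{Johnson2022}. It is not automatic for a discontinuous vector field, so we include a proof. We do not claim uniqueness.

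\begin{lemma}
\label{lem:exist}
For any choice of signs in $\Log$, there is a solution of \eqref{eq:loop} from every initial state, and every solution extends to $[0,\infty)$.
\end{lemma}

\begin{proof}
Consider the smooth system
\begin{equation}
    \dot{\bx} = J_l(\bx)^{-1}\bw, \qquad \bJ\dot{\bw} = -\bg(\bx) - \Kw\bw,
\end{equation}
with $\bw(0) = \ew(0)$. If $\bx(t) \in S$ for small $t > 0$, then $(\Exp(\bx),\bw)$ is a local solution of \eqref{eq:loop}. This settles the case $\er(0) \in S$.

If $\er(0) = \pi\bu$ with $\|\bu\| = 1$, we may start from either of $\bx(0) = \pm\pi\bu$. Let $h_\pm = \frac{1}{2}\|\bx\|^2$ along the two trajectories. Since $J_l(\bx)^\top\bx = \bx$, we have $\dot{h}_\pm = \bx^\top\bw$. If $\bu^\top\bw(0) \ne 0$, one of $\dot{h}_\pm(0)$ is negative. Otherwise both vanish. In that case $J_l(\pm\pi\bu)^{-1} = \bu\bu^\top \mp \frac{\pi}{2}\bu^\wedge$ gives $\dot{\bx}^\top\bw = 0$ at $t = 0$, and
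\begin{equation*}
\begin{split}
    \ddot{h}_+(0) + \ddot{h}_-(0) &= -\pi\bu^\top\bJ^{-1}\left( \bg(\pi\bu) - \bg(-\pi\bu) \right) \\
    &= -2\pi^2 (\bu^\top\Kr\bu)(\bu^\top\bJ^{-1}\bu) < 0.
\end{split}
\end{equation*}
In both cases one of the two trajectories enters $S$ immediately, so a local solution exists.

By Zorn's lemma, every solution has a maximal extension, defined on some $[0,T)$. Along it $\ew$ is bounded by \eqref{eq:vdot}, so $(\bR,\ew)$ is Lipschitz. If $T$ were finite, the state would have a limit at $T$ from which we could continue. Hence $T = \infty$.
\end{proof}

\subsection{Convexified Dynamics}

Global attractivity fails for Filippov solutions~\cite{Cortes2008}, in which the torque at a discontinuity may be any convex combination of its limiting values. Let $\bu$ be a unit eigenvector of $\Kr$ with eigenvalue $\kappa$. Then $\bg(\pm\pi\bu) = \pm\pi\kappa\bu$, and these values average to zero, so $(\bR,\ew) = (\Exp(\pi\bu),\mathbf{0})$ is a Filippov equilibrium. This occurs for all gains, including the special gains of~\cite{Johnson2022}. The original theorem, like ours, must therefore be read with the torque that \eqref{eq:tau} actually commands. We make no claim of robustness to measurement noise near 180 degrees.

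\section{Conclusion}

We have given a short proof of the attitude stability theorem of Johnson and Beard. Because wrapping the error can only lower the potential energy, the cross term can only jump downward, and one energy estimate covers every trajectory. The estimate shows that the rotational error dynamics are globally exponentially stable, in the Carath\'eodory sense, for all symmetric positive definite gains.

\end{document}
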